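# Sparse Coprime Factorizations of Generic Dynamical Networks: An Isoperimetric Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear and time-invariant networks on graphs of bounded degree, in continuous or discrete time. Each node has one input, one output and any number of states, $\nu$ of which are coupled to its neighbors. We determine when the states can be eliminated without destroying sparsity. For generic coefficients, the least achievable number of nonzero entries per row of a left factorization equals an isoperimetric invariant of the graph, its core number, up to a factor that depends only on the degree. If the core number is bounded, as it is on lattices, a generic network has a doubly coprime factorization whose eight factors are local, with a radius independent of the network's size. On such graphs, control laws that exchange only commands and measurements within that radius stabilize every stabilizable and detectable network, generic or not. They also approach the performance of every stabilizing controller that is itself a network of this kind. On expander graphs, all three conclusions fail once $\nu$ exceeds a constant.

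**Key words.** Sparse representations, coprime factors, distributed controllers, isoperimetry.

**MSC codes.** 93A14, 93B25, 93C05

## 1. Introduction

A network can be sparse in its state equations, in a factorization of its Transfer Function Matrix (TFM), or in its closed-loop responses. Each of these notions supports its own theory of distributed control. This paper shows that, for generic networks, the geometry of the underlying graph decides whether the first notion implies the other two.

### 1.1. Context

Controllers with sparse state equations were studied by Vamsi and Elia [19], and sparse closed-loop responses are the basis of System Level Synthesis (SLS) [22]. Both approaches let sub-controllers exchange internal signals.

Sabău and coauthors, building on dynamical structure functions [7], proposed to impose sparsity on a left factorization of the controller, so that only commands and measurements are exchanged. Their stated goal is a systematic, Youla-like design of such controllers for a prescribed topology [12, 15]. This program produced the Network Realization Function (NRF) of [14] and the System Response-Type Realization (SRTR) of [15].

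Sparse factorizations have been found for particular problems, such as platoons [13] and transportation networks [1]. For general networks, [15] and [17] give algebraic and convex conditions whose feasibility must be checked case by case. Likewise, the existence of exactly localized responses is a hypothesis in SLS. Decay estimates give near-optimal local controllers under subexponential growth [16], but the recent guarantees for exact localization in [24] require an additional local deadbeat assumption.

### 1.2. Motivation

Three questions underlie this program. Does a sparse network have a sparse coprime factorization at all? Is there a Youla parametrization in which every sparse parameter gives a sparse control law? Is anything lost by not exchanging internal states?

The equivalence of the Youla and SLS parametrizations [23] does not answer them, since the change of variables involves coprime factors, which are dense in general. For the same reason, the design method of [14] depends on the factorization from which it starts (see Remark III.12 there).

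### 1.3. Contribution

We answer these questions through the *core number* of the graph, for strictly proper networks with one input, one output and $\nu$ coupled states per node. The core number is $\Theta(\nu^d)$ on large $d$-dimensional tori. On expanders it exceeds half the number of nodes once $\nu$ is large enough.

1. For generic coefficients, the core number gives the best row sparsity of a left factorization, up to a degree factor (Theorem 4.1).
2. For generic coefficients, there is a doubly coprime factorization whose radius is bounded in terms of the degree, $\nu$ and the core number (Theorem 4.2). Thus, on families of bounded degree, local factorizations and localized SLS responses exist generically if and only if the core number is bounded (Corollary 4.3).
3. At that radius, SRTR-based laws stabilize all stabilizable and detectable networks, and they approach the performance of all stabilizing controllers in which $\nu$ states per node are coupled (Theorem 4.5). Neither statement assumes genericity.
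4. On graphs without small cores, sparse factorizations can fail to stabilize and can lose almost all achievable performance (Theorem 4.7).

Several ideas come from earlier work. Cores are a vertex-boundary version of Virág's isolated cores [21]. For group rings without zero divisors, Tamari and Bartholdi–Kielak showed that right fractions can be rewritten as left fractions exactly when the group is amenable (see [3]). Theorem 4.1 is a quantitative relative of that fact. Our genericity arguments are those of structured system theory [4], and the removal of hidden signals by left inversion appears in [18]. Products of a bounded number of layers of local transformations are familiar from quantum cellular automata [5].

### 1.4. Outline of the Paper

Section 2 fixes notation, and Section 3 introduces networks and cores. Section 4 states the main results, Section 5 illustrates them and Section 6 concludes. Appendix A recalls standard facts, Appendix B contains the auxiliary results and Appendix C proves the main ones.

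## 2. Preliminaries

### 2.1. Notation

Let $\mathcal G$ be an undirected graph with node set $\mathcal V$, with $p=|\mathcal V|$ and with degrees at most $\Delta\ge2$. We write $\mathcal B(\mathcal X,\rho)$ for the set of nodes within distance $\rho$ of a node or set $\mathcal X$.

The rows and columns of our matrices are attached to nodes. A matrix has *radius* $\rho$ if it vanishes wherever the row node and the column node are more than $\rho$ apart. Radii add under multiplication. A matrix is *supported on* $\mathcal X$ if its nonzero rows and columns are all attached to $\mathcal X$.

The symbol $\lambda$ stands for $s$ or $z$, and $\mathbb S$ is the open left half-plane or the open unit disk, respectively. Let $\Omega:=(\mathbb C\cup\{\infty\})\setminus\mathbb S$. The real-rational functions without poles in $\Omega$ are called *stable* and form a ring $\mathcal S$. Fix a real $a\in\mathbb S$ and put
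$$\mu:=\frac1{\lambda-a},\qquad\text{so that}\qquad \mathbb R[\mu]\subset\mathcal S .$$
In discrete time we take $a=0$, and $\mathbb R[\mu]$ then consists of the finite impulse responses.

### 2.2. Rational Matrix Theory

A *relation* of a TFM $\mathbf G$ is a nonzero rational row $[\mathbf m\ \ \mathbf n]$ with $\mathbf m\mathbf G=\mathbf n$. The *rows of a left factorization* $\mathbf G=\widetilde{\mathbf M}^{-1}\widetilde{\mathbf N}$ are those of $[\widetilde{\mathbf M}\ \ \widetilde{\mathbf N}]$, and each of them is a relation.

A *doubly coprime factorization* (DCF) of $\mathbf G=\mathbf N\mathbf M^{-1}=\widetilde{\mathbf M}^{-1}\widetilde{\mathbf N}$ is a pair of stable TFMs
$$\mathbf U=\begin{bmatrix}\mathbf M&\widetilde{\mathbf X}\\ \mathbf N&\widetilde{\mathbf Y}\end{bmatrix},\qquad \mathbf U^{-1}=\begin{bmatrix}\mathbf Y&-\mathbf X\\-\widetilde{\mathbf N}&\widetilde{\mathbf M}\end{bmatrix}.\tag{2.1}$$
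Left and right coprime factorizations (LCF, RCF) are taken over $\mathcal S$, and feedback is positive.

We use two classical facts [20]. A controller with LCF $\mathbf Y^{-1}\mathbf X$ stabilizes a plant with RCF $\mathbf N\mathbf M^{-1}$ if and only if $\mathbf Y\mathbf M-\mathbf X\mathbf N$ has a stable inverse. Given (2.1), the stabilizing controllers of a strictly proper $\mathbf G$ are
$$\mathbf K_{\mathbf Q}=(\mathbf Y+\mathbf Q\widetilde{\mathbf N})^{-1}(\mathbf X+\mathbf Q\widetilde{\mathbf M}),\qquad \mathbf Q\text{ stable}.\tag{2.2}$$
The closed-loop maps are collected in
$$\mathbf H(\mathbf K):=\begin{bmatrix}I\\ \mathbf G\end{bmatrix}(I-\mathbf K\mathbf G)^{-1}\begin{bmatrix}I&-\mathbf K\end{bmatrix}.$$

## 3. Networks, Their Representations and Their Cores

### 3.1. State-Space Realizations

**Definition 3.1.** Fix integers $\nu\ge1$ and $n_i\ge\nu$. A *$\nu$-network* on $\mathcal G$ is a system
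$$\sigma x_i=\sum_{j\in\mathcal B(i,1)}A_{ij}x_j+B_iu_i,\qquad y_i=C_ix_i,\qquad i\in\mathcal V,$$
with $x_i\in\mathbb R^{n_i}$ and scalar $u_i,y_i$, in which each $A_{ij}$ with $i\ne j$ vanishes outside its leading $\nu\times\nu$ block. Here $\sigma$ is the derivative or the forward shift. The first $\nu$ states of a node are *shared* and the others are *private*. The network's TFM is $\mathbf G=C(\lambda I-A)^{-1}B$.

The entries of $A$, $B$ and $C$ that are not required to vanish are called *free*, and they form a vector $\theta$. A property holds for a *generic* network if it holds whenever $\theta$ avoids the zero set of some nonzero polynomial. Generic networks are dense. The transpose $(A^\top,C^\top,B^\top)$ of a $\nu$-network is again a $\nu$-network.

### 3.2. System Response-Type Realizations

**Definition 3.2.** An *SRTR pair* of $\mathbf K$ consists of proper TFMs $\mathbf W,\mathbf V$ with $\mathbf K=(\lambda I-\mathbf W)^{-1}\mathbf V$. It is *admissible* if $\mathbf W,\mathbf V$ are stable and the factors $\mathbf Y:=\mu(\lambda I-\mathbf W)$ and $\mathbf X:=\mu\mathbf V$ form an LCF.

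Unlike [15], we do not tie the McMillan degree of the pair to a given realization. Every LCF with $\mathbf Y(\infty)=I$ and $\mathbf X(\infty)=O$ gives an admissible pair of the same radius, namely
$$\mathbf W=\lambda I-(\lambda-a)\mathbf Y,\qquad \mathbf V=(\lambda-a)\mathbf X.\tag{3.1}$$

The pair is implemented as $u=\lambda^{-1}\mathbf W(u+\delta_u)+\lambda^{-1}\mathbf Vy$, where $\delta_u$ is a communication disturbance. If $\mathbf K$ stabilizes a plant with RCF $\mathbf N\mathbf M^{-1}$, then so does the implementation of any admissible pair. Indeed, as in Section 4.4 of [15], the closed-loop maps are given by the blocks of the stable TFM
$$\begin{bmatrix}\mathbf M\\ \mathbf N\end{bmatrix}(\mathbf Y\mathbf M-\mathbf X\mathbf N)^{-1}\begin{bmatrix}\lambda\mu I&\mu\mathbf W&\mu\mathbf V\end{bmatrix}.$$
Dividing each row of $[\lambda I-\mathbf W\ \ \mathbf V]$ by its diagonal entry gives an NRF pair of the same radius.

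### 3.3. Cores

For $\mathcal F\subseteq\mathcal V$, let $\partial\mathcal F$ be the set of nodes of $\mathcal F$ with a neighbor outside $\mathcal F$. Put
$$\mathcal F^\circ:=\mathcal F\setminus\partial\mathcal F,\qquad \varphi(\mathcal F):=|\mathcal F|-\nu|\partial\mathcal F| .$$
Thus $\varphi(\mathcal F)$ is the number of measurements in $\mathcal F$, less the number of its state equations that involve outside states.

**Definition 3.3.** A nonempty $\mathcal F$ is a *core* if $\varphi(\mathcal F')<\varphi(\mathcal F)$ for every $\mathcal F'\subsetneq\mathcal F$. Let $c_i$ be the least size of a core containing $i$. The *core number* is $\overline c:=\max_ic_i$, and we also put $\underline c:=\min_ic_i$.

These numbers exist because $\mathcal V$ is a core. They depend on $\mathcal G$ and $\nu$, but not on the orders $n_i$. Since $(\mathcal F\setminus\mathcal X)^\circ=\mathcal F^\circ\setminus\mathcal B(\mathcal X,1)$, a nonempty $\mathcal F$ is a core if and only if
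$$|\mathcal X|+\nu\,|\mathcal F^\circ\cap\mathcal B(\mathcal X,1)|>\nu|\mathcal X|\qquad\text{for all nonempty }\mathcal X\subseteq\mathcal F.\tag{3.2}$$
By (3.2), the connected components of a core are cores. Hence a smallest core containing a given node is connected.

**Proposition 3.4.**

**a)** If $|\mathcal B(i,\rho)|<(1+1/\nu)^\rho$, then $c_i\le|\mathcal B(i,\rho)|$. In particular, $\overline c$ is bounded on every family of graphs of uniformly subexponential growth.

**b)** On the torus $(\mathbb Z/L\mathbb Z)^d$ with $L>\max\{\nu^d,2d\nu+1\}$, we have $\nu^d<\underline c=\overline c\le(2d\nu+1)^d$.

**c)** If $|\partial\mathcal F|\ge h|\mathcal F|$ whenever $|\mathcal F|\le p/2$, and if $\nu h\ge1$, then $\underline c>p/2$.

*Proof.* See Appendix C. ∎

## 4. Main Results

Put $r:=2(\nu+1)\overline c+1$. Let $\beta$ be the largest number of nodes that lie in one ball of radius $12r$ and are pairwise more than $r$ apart. Define
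$$R:=24\beta r.\tag{4.1}$$
Since $\beta\le\Delta^{12r+1}$, the radius $R$ is bounded in terms of $\Delta$, $\nu$ and $\overline c$ alone. On tori of fixed dimension $d$, a volume comparison bounds $\beta$ by a constant, so that $R=O(\nu^{d+1})$.

### 4.1. Getting from Sparse Realizations to Sparse Left Factorizations

We first determine how sparse a factorization can be when neither stability nor coprimeness is required.

**Theorem 4.1.** For a generic $\nu$-network, we have that:

**a)** Every relation $[\mathbf m\ \ \mathbf n]$ of $\mathbf G$ with $\mathbf m_i\ne0$ has more than $c_i$ nonzero entries. Hence every left factorization has a row with more than $\overline c$ nonzero entries.

**b)** Some left factorization has at most $2(\Delta+1)\overline c$ nonzero entries in each row.

*Proof.* See Appendix C. ∎

### 4.2. Getting from Sparse Realizations to Doubly Coprime Factorizations

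The central result is that the core number also controls stability, properness and the Bézout identity.

**Theorem 4.2.** For a generic $\nu$-network, we have that:

**a)** There is a DCF (2.1) in which $\mathbf U$ and $\mathbf U^{-1}$ have entries in $\mathbb R[\mu]$ and radius $R$, and $\mathbf U(\infty)=I$. In particular, $\mathbf G$ has an admissible SRTR pair of radius $R$.

**b)** There are strictly proper $\mathbf\Psi_x,\mathbf\Psi_u$, with entries in $\mathbb R[\mu]$ and radius $(\nu+1)\overline c$, that satisfy the state-feedback SLS equation
$$(\lambda I-A)\mathbf\Psi_x-B\mathbf\Psi_u=I.\tag{4.2}$$

*Proof.* See Appendix C. ∎

**Corollary 4.3.** Fix $\nu$, a family of graphs of degree at most $\Delta$, and any orders $n_i\ge\nu$. The following are equivalent, where all bounds are uniform over the family.

i) The core numbers are bounded.

ii) Generic networks have left factorizations with boundedly many nonzero entries per row.

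iii) Generic networks have admissible SRTR pairs of bounded radius.

iv) Generic networks have DCFs of bounded radius.

v) Generic networks have stable and strictly proper solutions of (4.2) of bounded radius.

*Proof.* See Appendix C. ∎

*Remark 4.4.* Genericity cannot be removed from Theorem 4.2. On a path with $\nu=1$ we have $\overline c\le3$. Consider a chain that only relays $u_1$ to $y_p$. Every left factorization has a row involving $y_p$, and that row also involves $u_1$. The radius is therefore at least $(p-1)/2$.

### 4.3. Sparse and Stabilizing SRTR Implementations

Although Theorem 4.2 concerns generic networks, two of its consequences hold without that assumption.

**Theorem 4.5.**

**a)** Take a generic $\nu$-network and the DCF of Theorem 4.2. If $\mathbf Q$ is stable, strictly proper and of radius $q$, then $\mathbf K_{\mathbf Q}$ has an admissible SRTR pair of radius $q+R$, and $\mathbf H(\mathbf K_{\mathbf Q})$ has radius $q+2R$. Conversely, if $\mathbf K$ is strictly proper and stabilizing and $\mathbf H(\mathbf K)$ has radius $q$, then $\mathbf K=\mathbf K_{\mathbf Q}$ for a stable and strictly proper $\mathbf Q$ of radius $q+2R$.

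**b)** Every stabilizable and detectable $\nu$-network has a stabilizing controller with an admissible SRTR pair of radius $R$.

**c)** Consider any finite-dimensional generalized plant with one command and one measurement per node. Let $\mathbf K_0$ be a $\nu$-network which, used as the controller, makes the closed-loop state dynamics asymptotically stable. For every $\varepsilon>0$, there is a stabilizing controller with an admissible SRTR pair of radius $R$ whose closed-loop TFM differs from that of $\mathbf K_0$ by less than $\varepsilon$, in both the $\mathcal H_2$ and the $\mathcal H_\infty$ norm.

*Proof.* See Appendix C. ∎

*Remark 4.6.* Point a) gives a convex design method with no feasibility condition, since every sparse $\mathbf Q$ is allowed. Up to a fixed change of radius, it covers all strictly proper designs with localized closed-loop maps.

In point c), the radius does not depend on $\varepsilon$, on the plant or on the number of private states of $\mathbf K_0$. However, the gain from $\delta_u$ may grow as $\varepsilon\to0$. As in [15], we impose no per-hop delay on the signals used within the given radius.

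### 4.4. When Internal States Must Be Exchanged

**Theorem 4.7.** Let $\underline c$ be computed for $\mathcal G$ and $\nu$.

**a)** Let $\mathcal I,\mathcal J\subseteq\mathcal V$ satisfy $|\mathcal I|+|\mathcal J|\le\underline c$. There is a stabilizable and detectable $\nu$-network for which no stabilizing controller has a relation involving only the commands in $\mathcal I$ and the measurements in $\mathcal J$.

**b)** For every $\varepsilon>0$, there is an asymptotically stable $(\Delta\nu)$-network $\mathbf K_0$ with $\|\mathbf K_0\|_\infty\le1$ such that
$$\|\mathbf K_0-\mathbf K\|_\infty\ge1-\varepsilon$$
for every stable $\mathbf K$ that has a relation with at most $\underline c$ nonzero entries.

*Proof.* See Appendix C. ∎

To interpret point b), take the generalized plant $z=\mathbf K_0w-u$, $y=w$. A controller that exchanges states between neighbors achieves cost $0$, and the zero controller achieves cost at most $1$. A controller with even one sparse row improves on the zero controller by at most $\varepsilon$. On the expanders of Proposition 3.4, this applies to rows with as many as $p/2$ nonzero entries.

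**Corollary 4.8.** Fix $\nu$ and a family of vertex-transitive graphs of bounded degree. All stabilizable and detectable $\nu$-networks can be stabilized by admissible SRTR pairs of one common radius if and only if the core numbers are bounded.

*Proof.* See Appendix C. ∎

## 5. Illustrative Example

Consider a ring with $p\ge2\nu+2$ nodes, coupled in both directions. A proper arc of $\ell\ge2$ nodes has $\varphi=\ell-2\nu$, and $\varphi$ is additive over connected components. Hence $\overline c=2\nu+1$.

For $n_i=\nu=1$, substituting $x_j=y_j/C_j$ in the equation of node $i$ relates $y_{i-1},y_i,y_{i+1}$ and $u_i$. These four entries attain the lower bound of Theorem 4.1.

For $n_i=\nu=2$, the outputs no longer give the states directly. An arc of five nodes has ten states, five output equations and six state equations that involve no outside state. Eliminating the ten states from these eleven equations leaves a relation among five outputs and three inputs. For generic coefficients, the spare equation also keeps the $11\times10$ coefficient matrix at full column rank for every finite $\lambda$. This is the source of coprimeness in Theorem 4.2.

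On an expander with $\nu h\ge1$, no set of at most $p/2$ nodes has a spare equation. Every row of every NRF or SRTR pair of a generic network then relates more than $p/2$ signals, although each node has at most $\Delta$ neighbors.

## 6. Conclusions

For generic networks of bounded degree, sparse left factorizations, local DCFs and localized SLS responses all exist under the same isoperimetric condition. Under that condition, exchanging only commands and measurements over a bounded radius costs nothing in stabilizability or in infimal nominal performance, compared with coupling $\nu$ controller states per node. On expanders it can cost both.

We have not shown that the radius (4.1) is sharp, and we give no bounds on the norms of the factors. For graphs with small $\underline c$ and large $\overline c$, our results settle the existence of sparse factorizations but leave the corresponding synthesis questions open.

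## Appendix A. Standard Facts

**(F1)** Hall's theorem states that a finite family of sets has distinct representatives if and only if any $k$ of the sets together contain at least $k$ elements. Rado's theorem [11] states that subspaces $L_1,\dots,L_p$ have linearly independent representatives if and only if any $k$ of them span a space of dimension at least $k$.

**(F2)** The rings $\mathbb R[\mu]$ and $\mathcal S$ are principal ideal domains, and the units of $\mathcal S$ are its elements without zeros in $\Omega$ [20]. Over such a ring, matrices have Smith forms, submodules of finitely generated free modules are free, and the kernel of a matrix is a direct summand [8].

**(F3)** The Loomis–Whitney inequality [10] states that a finite subset $\mathcal F$ of a $d$-fold product satisfies $|\mathcal F|^{d-1}\le\prod_k|\pi_k\mathcal F|$, where $\pi_k$ deletes the $k$-th coordinate.

## Appendix B. Auxiliary Results

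Put $\widehat A:=A-aI$ and $\mathbf E:=I-\mu\widehat A=\mu(\lambda I-A)$, so that $\mathbf G=C\mathbf E^{-1}\mu B$. Let $\kappa:=\nu\overline c+1$. We say that a row *meets* a column if their common position holds a free entry. The first lemma shows that cores give local inverses, up to a power of $\mu$.

**Lemma B.1.** For each node $j$, let $\mathcal F(j)\ni j$ be a core with at most $\overline c$ nodes. For a generic network, there are matrices over $\mathbb R[\mu]$ such that
$$\mathbf\Lambda_1\mathbf E+\mathbf\Lambda_2C=\mu^\kappa I,\qquad \mathbf E\mathbf\Sigma_1+\mu B\mathbf\Sigma_2=\mu^\kappa I.\tag{B.1}$$
The rows of $\mathbf\Lambda_1,\mathbf\Lambda_2$ and the columns of $\mathbf\Sigma_1,\mathbf\Sigma_2$ attached to $j$ vanish outside $\mathcal F(j)$.

*Proof.* Let $\mathcal F$ be one of these cores. From $\begin{bmatrix}\mathbf E\\ C\end{bmatrix}$, select the output rows and private rows of $\mathcal F$, together with the shared rows of $\mathcal F^\circ$. These rows vanish outside the columns of $\mathcal F$. Let $\mathbf O$ be their restriction to those columns.

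*Step 1: every nonempty set $\mathcal K$ of columns of $\mathbf O$ is met by more than $|\mathcal K|$ rows.* Let $\mathcal X_0$ be the set of nodes that own a column in $\mathcal K$, and let $\mathcal X\subseteq\mathcal X_0$ be the set of those that own a shared one. Let $\pi$ be the number of private states in $\mathcal X_0$. Then $|\mathcal K|\le\pi+\nu|\mathcal X|$, while at least
$$\pi+|\mathcal X_0|+\nu|\mathcal F^\circ\cap\mathcal B(\mathcal X,1)|$$
rows meet $\mathcal K$. The claim is clear if $\mathcal X=\emptyset$, and it follows from (3.2) otherwise.

*Step 2: generically, $\mathbf O$ has full column rank at every complex $\mu\ne0$.* Allow $\theta$ to be complex. Fix $\mathcal K$, and consider the triples $(\theta,\mu,z)$ with $\mu\ne0$ and $\mathbf Oz=0$, where $z$ is a projective point whose support is exactly $\mathcal K$. The pairs $(\mu,z)$ form a variety of dimension $|\mathcal K|$.

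For a fixed pair, each row that meets $\mathcal K$ imposes a nonconstant affine equation on $\theta$, and different rows involve disjoint sets of parameters. By Step 1, the solutions have codimension at least $|\mathcal K|+1$. The set of triples therefore has smaller dimension than the parameter space, and its projection lies in a proper algebraic subset. There are finitely many sets $\mathcal K$, so the claim follows.

*Step 3: generically, some maximal minor of $\mathbf O$ is not divisible by $\mu^{\nu|\mathcal F|+1}$.* By (3.2) and Hall's theorem, the shared columns can be matched to distinct output rows or shared rows that meet them. Take the minor formed by these rows and all the private rows.

Set to zero the entries of $\widehat A$ and $C$ that lie in a private row or column. The minor then becomes a determinant of size $\nu|\mathcal F|$ and of degree at most $\nu|\mathcal F|$ in $\mu$. The remaining free entries can be chosen so that, at $\mu=1$, its matrix is the permutation matrix of the matching. Hence, for some $k\le\nu|\mathcal F|$, the coefficient of $\mu^k$ in the minor is a nonzero polynomial in $\theta$.

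By Steps 2 and 3, the greatest common divisor of the maximal minors divides $\mu^{\nu\overline c}$. Combining the adjugates of the maximal square submatrices through Bézout's identity gives $\mathbf\Lambda_{\mathcal F}\mathbf O=\mu^{\nu\overline c}I$. For each $j$, take the rows of $\mathbf\Lambda_{\mathcal F(j)}$ attached to $j$ and extend them by zeros. This gives $\mathbf\Lambda_1'\mathbf E+\mathbf\Lambda_2'C=\mu^{\nu\overline c}I$.

The same argument for the transposed network gives $\mathbf E\mathbf\Sigma_1'+B\mathbf\Sigma_2'=\mu^{\nu\overline c}I$. Multiplying both identities by $\mu$ yields (B.1). ∎

The next lemma extracts a core from a linear dependence. For $\mathcal I,\mathcal J\subseteq\mathcal V$, let
$$\mathbf T_{\mathcal I,\mathcal J}:=\begin{bmatrix}A-\lambda I&B_{\mathcal V\setminus\mathcal I}\\ C_{\mathcal J}&O\end{bmatrix},$$
where only the inputs outside $\mathcal I$ and the outputs in $\mathcal J$ are kept.

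**Lemma B.2.** For a generic network, if the row of output $i$ in $\mathbf T_{\mathcal I,\mathcal J}$ is a rational combination of the other rows, then $c_i<|\mathcal I|+|\mathcal J|$.

*Proof.* At $\lambda=0$, the nonzero entries are independent parameters, and $\lambda$ occurs only in free positions. Generically, therefore, a set of rows is independent over $\mathbb R(\lambda)$ if and only if its rows can be matched to distinct columns that they meet.

Let $\mathcal C$ be a minimal dependent set of rows containing output $i$, and let $\mathcal K$ be the set of columns that it meets. Hall's theorem gives $|\mathcal K|=|\mathcal C|-1$. If $\emptyset\ne\mathcal K'\subseteq\mathcal K$, then the rows of $\mathcal C$ that miss $\mathcal K'$ form a proper subset of $\mathcal C$, so they can be matched into $\mathcal K\setminus\mathcal K'$. Hence
$$\text{more than }|\mathcal K'|\text{ rows of }\mathcal C\text{ meet }\mathcal K'.\tag{B.2}$$

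Let $\mathcal F$ be the set of nodes that own a column in $\mathcal K$. A row that meets a column of a node meets all the shared columns of that node, so $\mathcal K$ contains all the shared columns of $\mathcal F$. Every row of $\mathcal C$ is attached to $\mathcal F$, and every shared row of $\mathcal C$ is attached to $\mathcal F^\circ$. In particular, $i\in\mathcal F$.

Given a nonempty $\mathcal X\subseteq\mathcal F$, let $\mathcal K'$ consist of the state columns in $\mathcal K$ that are attached to $\mathcal X$. Then $|\mathcal K'|=\nu|\mathcal X|+\pi$, where $\pi$ counts the private ones. Within $\mathcal C$, these columns are met by at most $|\mathcal X|$ output rows, $\pi$ private rows and $\nu|\mathcal F^\circ\cap\mathcal B(\mathcal X,1)|$ shared rows. Thus (B.2) implies (3.2), and $\mathcal F$ is a core.

Finally, fix $j\in\mathcal F$. If $\mathcal C$ contains a state row of $j$, then $j$ owns $n_j+1-1_{\mathcal I}(j)$ columns of $\mathcal K$ and at most $n_j+1_{\mathcal J}(j)$ rows of $\mathcal C$. Otherwise, it owns at least one column and at most $1_{\mathcal J}(j)$ rows. In both cases, its number of rows minus its number of columns is at most $1_{\mathcal I}(j)+1_{\mathcal J}(j)-1$. Summing over $\mathcal F$ gives $1\le|\mathcal I|+|\mathcal J|-|\mathcal F|$. ∎

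**Lemma B.3.** If $|\mathcal I|+|\mathcal J|\le\underline c$, then the nodes of $\mathcal J$ can be joined to distinct nodes outside $\mathcal I$ by paths, possibly of length zero, so that each node lies on at most $\nu$ of the paths.

*Proof.* Take a generic network with all $n_j=\nu$. The state rows of $\mathbf T_{\mathcal I,\mathcal J}$ are independent, so any dependence would involve an output row. Lemma B.2 excludes this. Hence all rows can be matched to distinct columns.

Start from an output row and move to its matched column. If that column is a state, move to the row of that state and repeat. Since the matching is injective, no column is visited twice, either within one such sequence or by two of them. Each sequence thus ends at its own input outside $\mathcal I$. Consecutive states belong to equal or adjacent nodes, and each node has $\nu$ states. Removing loops from the resulting walks gives the paths. ∎

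The following lemma turns a local change of a projection into a local change of coordinates.

**Lemma B.4.** Let $\mathbf P,\mathbf P'$ be idempotent matrices over $\mathbb R[\mu]$ of the same rank. Suppose that $\mathbf P$ has radius $r$ and that $\mathbf P'-\mathbf P$ is supported on $\mathcal X$. Then $\mathbf U\mathbf P=\mathbf P'\mathbf U$ for some $\mathbf U$, invertible over $\mathbb R[\mu]$, such that $\mathbf U-I$ and $\mathbf U^{-1}-I$ are supported on $\mathcal B(\mathcal X,3r)$.

*Proof.* We begin with a general construction. Given an idempotent $\mathbf Q$ and a node set $\mathcal Y$, consider the vectors that vanish outside $\mathcal Y$. By (F2), those fixed by $\mathbf Q$ form a direct summand of this module. Let $\mathbf h$ be a projection onto that summand, extended by zero so as to be supported on $\mathcal Y$. Then $\mathbf Q\mathbf h=\mathbf h$. Hence $\mathbf g:=\mathbf h\mathbf Q$ is idempotent, equals $\mathbf Q\mathbf g\mathbf Q$, and fixes every vector of $\operatorname{im}\mathbf Q$ that vanishes outside $\mathcal Y$.

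Let $\chi$ be the coordinate projection onto $\mathcal X$. The construction for $\mathbf P$ and $\mathcal B(\mathcal X,r)$ gives an idempotent $\mathbf g_1=\mathbf P\mathbf g_1\mathbf P$, supported on $\mathcal B(\mathcal X,2r)$, with $\mathbf g_1\mathbf P\chi=\mathbf P\chi$.

The matrix $\mathbf Q:=\mathbf P-\mathbf g_1$ is idempotent, and the rows of $\chi\mathbf Q$ vanish outside $\mathcal B(\mathcal X,2r)$. The transposed construction for $\mathbf Q$ and this set gives an idempotent $\mathbf g_2=\mathbf Q\mathbf g_2\mathbf Q$, supported on $\mathcal B(\mathcal X,3r)$, with $\chi\mathbf Q\mathbf g_2=\chi\mathbf Q$.

Since $\mathbf g_1\mathbf Q=\mathbf Q\mathbf g_1=O$ and $\mathbf Q\mathbf P\chi=O$, the sum $\mathbf f:=\mathbf g_1+\mathbf g_2$ is idempotent and satisfies
$$\mathbf f=\mathbf P\mathbf f\mathbf P,\qquad \mathbf f\chi=\mathbf P\chi,\qquad \chi\mathbf f=\chi\mathbf g_1+\chi\mathbf Q=\chi\mathbf P.$$
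Construct $\mathbf f'$ in the same way from $I-\mathbf P$, and put $\mathbf e:=\mathbf f+\mathbf f'$. This idempotent is supported on $\mathcal B(\mathcal X,3r)$, commutes with $\mathbf P$ and satisfies $\mathbf e\chi=\chi\mathbf e=\chi$.

As $\mathbf P'-\mathbf P=\chi(\mathbf P'-\mathbf P)\chi$, the matrix $\mathbf e$ also commutes with $\mathbf P'$, and $\mathbf P(I-\mathbf e)=\mathbf P'(I-\mathbf e)$. Consequently, the two decompositions
$$\operatorname{im}\mathbf e=\operatorname{im}\mathbf P\mathbf e\oplus\operatorname{im}(I-\mathbf P)\mathbf e=\operatorname{im}\mathbf P'\mathbf e\oplus\operatorname{im}(I-\mathbf P')\mathbf e$$
have free summands of matching ranks. Let $\mathbf U$ map the summands of the first isomorphically onto those of the second, and let it be the identity on $\ker\mathbf e$. Then $\mathbf U\mathbf P=\mathbf P'\mathbf U$ and $\mathbf U^{\pm1}-I=\mathbf e(\mathbf U^{\pm1}-I)\mathbf e$. ∎

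The last lemma is a module form of the classical fixed-mode criterion [2, 6], and we prove it for completeness. For a module $\mathcal L$ of stable rows, $\mathcal L(\lambda)$ denotes the complex span of their values at $\lambda$.

**Lemma B.5.** Let $\mathcal L_1,\dots,\mathcal L_p$ be submodules of $\mathcal S^{1\times p}$, and put $\mathcal L_{\mathcal I}:=\sum_{i\in\mathcal I}\mathcal L_i$. If $\dim\mathcal L_{\mathcal I}(\lambda)\ge|\mathcal I|$ for all $\mathcal I$ and all $\lambda\in\Omega$, then $\mathcal S^{1\times p}$ has a basis with $\mathbf b_i\in\mathcal L_i$.

*Proof.* We use induction on $p$. Suppose first that $\mathcal L_{\mathcal I}$ has rank $|\mathcal I|$ for some nonempty proper $\mathcal I$. Its rank then drops nowhere in $\Omega$, so it is a direct summand. The hypothesis holds inside $\mathcal L_{\mathcal I}$ for the indices in $\mathcal I$, and in the quotient by $\mathcal L_{\mathcal I}$ for the other indices. Induction applies to both.

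Otherwise, there is a finite set $\Omega_0\subset\Omega$ outside which $\dim\mathcal L_{\mathcal I}(\lambda)>|\mathcal I|$ for all nonempty proper $\mathcal I$. Since $\mathcal L_1(\lambda)$ is never zero, the Smith form gives a basis $(\mathbf a_k)$ of $\mathcal S^{1\times p}$ such that $\mathcal L_1$ is generated by $\mathbf a_1,\mathbf d_2\mathbf a_2,\dots,\mathbf d_p\mathbf a_p$ for some $\mathbf d_k\in\mathcal S$. For any real $\gamma_k$, the row $\mathbf b_1:=\mathbf a_1+\sum_{k\ge2}\gamma_k\mathbf d_k\mathbf a_k$ is part of a basis.

At each $\lambda\in\Omega_0$, Rado's theorem gives independent vectors $v_i\in\mathcal L_i(\lambda)$. Then $\det(\mathbf b_1(\lambda),v_2,\dots,v_p)$ is a nonzero affine function of $\gamma$. Choose $\gamma$ so that none of these finitely many functions vanishes. The modules $\mathcal L_2,\dots,\mathcal L_p$ now satisfy the hypothesis in the quotient by $\mathbf b_1$, both on $\Omega_0$ and outside it, and induction concludes the proof. ∎

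## Appendix C. Proofs of the Main Results

**Proof of Proposition 3.4.** Among the subsets of a given set, a smallest maximizer of $\varphi$ is either empty or a core.

For point a), let $\mathcal F$ be such a maximizer in $\mathcal B(i,\rho)$, and suppose that $i\notin\mathcal F$. Put $b_k:=|\mathcal B(i,k)\setminus\mathcal F|$, so that $b_0=1$. For $1\le k\le\rho$, adding $\mathcal B(i,k)$ to $\mathcal F$ adds $b_k$ nodes and at most $b_k-b_{k-1}$ boundary nodes. Maximality gives $b_k\le\nu(b_k-b_{k-1})$, and hence $b_k\ge(1+1/\nu)b_{k-1}$. This contradicts the hypothesis at $k=\rho$.

For point b), a cube of side $\ell=2d\nu+1$ has $\varphi\ge\ell^d-2d\nu\ell^{d-1}>0$. It therefore contains a core, whose translates cover the torus. Conversely, suppose that a core $\mathcal F$ has at most $\nu^d<L$ nodes. Every axis-parallel cycle that meets $\mathcal F$ then meets $\partial\mathcal F$. By (F3) and $\varphi(\mathcal F)>0$, we get $|\mathcal F|^{d-1}\le|\partial\mathcal F|^d<(|\mathcal F|/\nu)^d$, a contradiction.

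Point c) holds because cores have $\varphi>0$. ∎

**Proof of Theorem 4.1.** Let $\mathcal J$ and $\mathcal I$ be the supports of $\mathbf m$ and $\mathbf n$. The row $[\mathbf mC(\lambda I-A)^{-1}\ \ \mathbf m_{\mathcal J}]$ annihilates $\mathbf T_{\mathcal I,\mathcal J}$, so Lemma B.2 gives $c_i<|\mathcal I|+|\mathcal J|$. An invertible $\widetilde{\mathbf M}$ has no zero column, which completes point a).

For point b), apply Lemma B.1 and put $\widehat x:=\mu^{-\kappa}(\mu\mathbf\Lambda_1Bu+\mathbf\Lambda_2y)$. By (B.1), the equations
$$\mathbf E\widehat x=\mu Bu,\qquad C\widehat x=y$$
hold if and only if $y=\mathbf Gu$. Each scalar equation involves the inputs and outputs of at most $\Delta+1$ cores. The solution space has codimension $p$, so we may select $p$ independent equations and write them as $\widetilde{\mathbf M}y=\widetilde{\mathbf N}u$. Then $\widetilde{\mathbf N}=\widetilde{\mathbf M}\mathbf G$, and independence makes $\widetilde{\mathbf M}$ invertible. ∎

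**Proof of Theorem 4.2.** We switch the network on a few cores at a time. At each stage we build a local projection onto the input-output trajectories, and we relate successive projections through Lemma B.4.

**I)** *The stages.* Choose a maximal set of nodes that are pairwise more than $r$ apart. Color it greedily with at most $\beta$ colors, so that nodes of equal color are more than $12r$ apart. List its nodes color by color as $v_1,\dots,v_\tau$.

For each node $i$, fix a smallest core containing it. Let $\mathcal Z_0:=\emptyset$, and obtain $\mathcal Z_t$ from $\mathcal Z_{t-1}$ by adding the fixed cores of all nodes in $\mathcal B(v_t,r)$. These cores are connected and have at most $\overline c$ nodes, so that
$$\mathcal Z_\tau=\mathcal V,\qquad\mathcal Z_t\setminus\mathcal Z_{t-1}\subseteq\mathcal B(v_t,2r).$$

For $j\in\mathcal Z_t\setminus\mathcal Z_{t-1}$, let $\mathcal F(j)$ be a core added at stage $t$ that contains $j$. Apply Lemma B.1 with this choice. The resulting matrices have radius $\overline c-1$. Let $\Pi_t$ be the coordinate projection onto the states of $\mathcal Z_t$. Since $j\in\mathcal Z_t$ implies $\mathcal F(j)\subseteq\mathcal Z_t$, we have
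$$\Pi_t\mathbf\Lambda_1=\Pi_t\mathbf\Lambda_1\Pi_t,\qquad \mathbf\Sigma_1\Pi_t=\Pi_t\mathbf\Sigma_1\Pi_t.\tag{C.1}$$

Define the truncated network by
$$\widehat A_t:=\Pi_t\widehat A\Pi_t,\quad B_t:=\Pi_tB,\quad C_t:=C\Pi_t,\quad \mathbf E_t:=I-\mu\widehat A_t,\quad \mathbf G_t:=C_t\mathbf E_t^{-1}\mu B_t .$$
From (B.1) and (C.1), we obtain
$$\Pi_t(\mathbf\Lambda_1\mathbf E_t+\mathbf\Lambda_2C_t)=\mu^\kappa\Pi_t=(\mathbf E_t\mathbf\Sigma_1+\mu B_t\mathbf\Sigma_2)\Pi_t.\tag{C.2}$$

**II)** *Removing the power of $\mu$.* Put $\mathbf J:=\sum_{k=0}^{\kappa-1}(\mu\widehat A_t)^k$, so that $\mathbf J\mathbf E_t=\mathbf E_t\mathbf J=I-\mu^\kappa\widehat A_t^\kappa$. Define
$$\mathbf L_1:=\mathbf J+\widehat A_t^\kappa\mathbf\Lambda_1,\quad \mathbf L_2:=\widehat A_t^\kappa\mathbf\Lambda_2,\quad \mathbf S_1:=\mathbf J+\mathbf\Sigma_1\widehat A_t^\kappa,\quad \mathbf S_2:=\mathbf\Sigma_2\widehat A_t^\kappa .$$
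These polynomial matrices have radius $\kappa+\overline c-1=(\nu+1)\overline c$. By (C.2), they satisfy
$$\mathbf L_1\mathbf E_t+\mathbf L_2C_t=I,\qquad \mathbf E_t\mathbf S_1+\mu B_t\mathbf S_2=I.\tag{C.3}$$
At $t=\tau$, the choice $\mathbf\Psi_x:=\mu\mathbf S_1$ and $\mathbf\Psi_u:=-\mu\mathbf S_2$ proves point b).

**III)** *The projections.* Define a $2p\times2p$ polynomial matrix $\mathbf P_t$ by
$$\widehat x:=\mu\mathbf L_1B_tu+\mathbf L_2y,\qquad \xi:=\mathbf E_t\widehat x-\mu B_tu,\qquad \mathbf P_t\begin{bmatrix}u\\y\end{bmatrix}:=\begin{bmatrix}u+\mathbf S_2\xi\\ C_t(\widehat x-\mathbf S_1\xi)\end{bmatrix}.$$
The second identity in (C.3) gives $\mathbf E_t(\widehat x-\mathbf S_1\xi)=\mu B_t(u+\mathbf S_2\xi)$. Thus the image of $\mathbf P_t$ lies in the subspace $y=\mathbf G_tu$. On this subspace, the first identity gives $\widehat x=\mathbf E_t^{-1}\mu B_tu$, so $\xi=0$ and $\mathbf P_t$ acts as the identity. Hence $\mathbf P_t$ is an idempotent of rank $p$ whose image over $\mathbb R(\lambda)$ is this subspace. Moreover, $\mathbf P_0=\operatorname{diag}(I,O)$.

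The matrix $\mathbf P_t$ is a sum of products in which only the factor $\Pi_t$ depends on $t$. In each product, the radii of the factors add up to at most $2(\nu+1)\overline c+1=r$. Hence $\mathbf P_t$ has radius $r$. By telescoping, $\mathbf P_t-\mathbf P_{t-1}$ is a sum of such products, each containing the factor $\Pi_t-\Pi_{t-1}$. It is therefore supported on $\mathcal B(v_t,3r)$.

**IV)** *The factorization.* Lemma B.4 gives $\mathbf U_t$ with $\mathbf U_t\mathbf P_{t-1}=\mathbf P_t\mathbf U_t$ and with $\mathbf U_t^{\pm1}-I$ supported on $\mathcal B(v_t,6r)$. For nodes of one color, these balls are disjoint. The product of the corresponding $\mathbf U_t$ thus has radius $12r$, as does its inverse. Hence $\mathbf U':=\mathbf U_\tau\cdots\mathbf U_1$ and its inverse are polynomial matrices of radius $12\beta r$.

Since $\mathbf U'\mathbf P_0=\mathbf P_\tau\mathbf U'$, the first $p$ columns of $\mathbf U'$ span the subspace $y=\mathbf Gu$. As $\mathbf G$ is strictly proper, the value $U_\infty$ of $\mathbf U'$ at $\lambda=\infty$ is block upper triangular. Put $\mathbf U:=\mathbf U'U_\infty^{-1}$. Its first $p$ columns span the same subspace, $\mathbf U(\infty)=I$, and $\mathbf U^{\pm1}$ have radius $24\beta r=R$.

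Partition $\mathbf U^{\pm1}$ as in (2.1). Then $\mathbf M$ is invertible and $\mathbf N=\mathbf G\mathbf M$. The identity $\widetilde{\mathbf N}\mathbf M=\widetilde{\mathbf M}\mathbf N$, together with $\widetilde{\mathbf M}(\infty)=I$, gives $\mathbf G=\widetilde{\mathbf M}^{-1}\widetilde{\mathbf N}$. The SRTR pair follows from (3.1). ∎

**Proof of Corollary 4.3.** By Theorem 4.2, statement i) implies iii), iv) and v). Each of iii) and iv) implies ii), since balls of bounded radius have bounded size. By Theorem 4.1, ii) implies i).

Finally, (4.2) gives $\mathbf G(I+\mathbf\Psi_uB)=C\mathbf\Psi_xB$, where $I+\mathbf\Psi_uB$ is invertible. Thus v) implies ii) for the transposed networks, and hence i). ∎

**Proof of Theorem 4.5.** For point a), the normalization $\mathbf U(\infty)=I$ gives $\mathbf K_{\mathbf Q}(\infty)=\mathbf Q(\infty)$. When $\mathbf Q$ is strictly proper, (3.1) applies to the LCF in (2.2) and gives a pair of radius $q+R$. The other two claims follow from the identity
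$$\mathbf H(\mathbf K_{\mathbf Q})=\mathbf U\begin{bmatrix}I&-\mathbf Q\\O&O\end{bmatrix}\mathbf U^{-1}.$$

For point b), let $\theta_0$ be the given parameters, and choose $F$ so that $A+BF$ has its eigenvalues in $\mathbb S$. This property and detectability persist for $\theta$ near $\theta_0$. For such $\theta$, the standard formula [9]
$$\mathbf Z_\theta:=\begin{bmatrix}I\\O\end{bmatrix}+\begin{bmatrix}F\\C\end{bmatrix}(\lambda I-A-BF)^{-1}B$$
gives an RCF.

Fix a finite $\lambda\in\Omega$ and a set $\mathcal I\subseteq\mathcal V$. For generic $\theta$ near $\theta_0$, the matrix $\mathbf Z_\theta(\lambda)$ has the same range as the RCF of Theorem 4.2 evaluated at $\lambda$. The columns of the latter indexed by $\mathcal I$ are independent and vanish outside $\mathcal B(\mathcal I,R)$. Hence the rows of $\mathbf Z_\theta(\lambda)$ outside $\mathcal B(\mathcal I,R)$ have rank at most $p-|\mathcal I|$. This is a closed condition, so it also holds at $\theta_0$. Since $\mathbf Z_{\theta_0}(\lambda)$ has rank $p$, its rows inside $\mathcal B(\mathcal I,R)$ have rank at least $|\mathcal I|$.

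Let $\mathbf M$ and $\mathbf N$ now denote the two blocks of $\mathbf Z_{\theta_0}$. Let $\mathcal L_i$ be generated over $\mathcal S$ by the $i$-th row of $\mathbf M$ and by the rows of $\mu\mathbf Z_{\theta_0}$ attached to $\mathcal B(i,R)$. We have verified the hypothesis of Lemma B.5 at the finite points of $\Omega$. It holds at infinity because $\mathbf M(\infty)=I$.

The lemma yields stable $\mathbf Y,\mathbf X$ of radius $R$, with $\mathbf Y(\infty)$ diagonal and $\mathbf X(\infty)=O$, such that $\mathbf Y\mathbf M-\mathbf X\mathbf N$ has a stable inverse. Evaluating at infinity shows that $\mathbf Y(\infty)$ is invertible. After scaling the rows by constants, (3.1) gives the required pair.

For point c), perturb the free entries of $\mathbf K_0$ to obtain a generic network. The closed-loop state-space matrices depend continuously on these entries, and the closed-loop feedthrough does not depend on them. A small enough perturbation therefore preserves stability and changes the closed-loop TFM by less than $\varepsilon$ in both norms. Theorem 4.2, applied to the perturbed controller, provides the pair. ∎

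**Proof of Theorem 4.7.** For point a), apply Lemma B.3 with the two sets interchanged. It gives paths from the nodes of $\mathcal I$ to distinct nodes outside $\mathcal J$. Take all $n_j=\nu$, and give each path its own state at every node that it visits.

Connect the states of the path from $j\in\mathcal I$ as a cascade of blocks $1/(\lambda-2)$, driven by $u_j$ and measured at its last node. Make the unused states stable and decoupled, and set the unused $B_j$ and $C_j$ to zero. The cascades are minimal and have distinct inputs and outputs, so this network is stabilizable and detectable.

For any RCF, the identity $\mathbf N=\mathbf G\mathbf M$ shows that the rows of $\mathbf N$ in $\mathcal J$ are zero. It also shows that the rows of $\mathbf M$ in $\mathcal I$ vanish at $\lambda=2\in\Omega$.

Suppose that a stabilizing controller has a relation $[\mathbf m\ \ \mathbf n]$, with $\mathbf m$ vanishing outside $\mathcal I$ and $\mathbf n$ vanishing outside $\mathcal J$. Scale it to be stable and nonzero at $\lambda=2$. Take an LCF of the controller with $\mathbf Y\mathbf M-\mathbf X\mathbf N=I$. Then $[\mathbf m\ \ \mathbf n]=\mathbf k[\mathbf Y\ \ \mathbf X]$, where $\mathbf k=\mathbf m\mathbf Y^{-1}=\mathbf m\mathbf M-\mathbf n\mathbf N$. This row vanishes at $\lambda=2$, a contradiction.

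For point b), list the pairs $(\mathcal I_k,\mathcal J_k)$ with $\mathcal I_k\ne\emptyset$ and $|\mathcal I_k|+|\mathcal J_k|\le\underline c$. For each of them, Lemma B.3 gives paths from distinct measurements outside $\mathcal J_k$ to the commands in $\mathcal I_k$. We realize each family of paths at its own frequency.

Give every node $\Delta\nu$ incoming and $\Delta\nu$ outgoing ports. Connect them by a partial permutation matrix that provides $\nu$ channels in each direction of every edge. The $k$-th family is routed by a block-diagonal partial permutation $T_k$, which maps measurements and incoming ports to commands and outgoing ports. This routing has no cycles, so it is well posed. In its input-output matrix, the block with rows $\mathcal I_k$ and columns $\mathcal V\setminus\mathcal J_k$ has orthonormal rows.

Choose distinct $\omega_k\in(0,\pi)$, and let $\lambda_k$ be $\mathrm i\omega_k$ or $e^{\mathrm i\omega_k}$, according to the time domain. Consider the stable and strictly proper filters
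$$\mathbf f_k(s)=\frac{s/\ell}{s^2+s/\ell+\omega_k^2}\qquad\text{or}\qquad \mathbf f_k(z)=\frac2\ell\sum_{t=1}^\ell\cos(\omega_kt)z^{-t}.$$
As $\ell\to\infty$, we have $\mathbf f_k(\lambda_k)\to1$ and $\|\mathbf f_k\|_\infty\to1$. Moreover, $\mathbf f_k\to0$ uniformly on the boundary of $\mathbb S$, outside any neighborhoods of $\lambda_k$ and $\overline{\lambda_k}$. We may therefore scale $\sum_k\mathbf f_kT_k$ by a factor tending to one, to obtain a block-diagonal $\mathbf T$ with $\|\mathbf T\|_\infty<1$ and $\mathbf T(\lambda_k)\to T_k$.

Add a small multiple of $\mu I$ to the port-to-port block of $\mathbf T$. We choose it so that both properties persist and the first Markov parameter of that block is invertible. Realize each node minimally, with port matrices $B'_i$ and $C'_i$. Since $C'_iB'_i$ is invertible, its state space splits as $\operatorname{im}B'_i\oplus\ker C'_i$. In bases adapted to these splittings, the interconnection is a $(\Delta\nu)$-network $\mathbf K_0$. By the small-gain theorem, it is asymptotically stable and $\|\mathbf K_0\|_\infty\le1$.

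For $\ell$ large enough and every $k$, the block of $\mathbf K_0(\lambda_k)$ with rows $\mathcal I_k$ and columns $\mathcal V\setminus\mathcal J_k$ is within $\varepsilon$ of a matrix with orthonormal rows. Now let a stable $\mathbf K$ have a relation with at most $\underline c$ nonzero entries. Its supports form one of the pairs $(\mathcal I_k,\mathcal J_k)$, and the corresponding block of $\mathbf K$ has dependent rows over $\mathbb R(\lambda)$, hence also at $\lambda_k$. Multiplying on the left by a unit null vector of that block gives $\|\mathbf K_0(\lambda_k)-\mathbf K(\lambda_k)\|\ge1-\varepsilon$. ∎

**Proof of Corollary 4.8.** Sufficiency is point b) of Theorem 4.5. For necessity, vertex-transitivity gives $\underline c=\overline c$. If these numbers are unbounded, then for every $\rho$ some graph has a node with $2|\mathcal B(i,\rho)|\le\underline c$. Point a) of Theorem 4.7, with $\mathcal I=\mathcal J=\mathcal B(i,\rho)$, then gives a network that no SRTR pair of radius $\rho$ stabilizes. ∎
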